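# Markov Chain Importance Sampling with an Estimated Propensity Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the proposals of a Markov chain sampler be reweighted by a density estimated from the same run? An estimator that does so dates from 2003, but its large-sample theory has remained open. We prove that it is consistent for every ergodic Metropolis–Hastings chain and every integrable function. Under mixing and coverage conditions it is asymptotically normal, and its variance contains no autocorrelation term. For Gaussian random walk proposals this variance never exceeds that of the ordinary average. For arbitrary proposals the excess is at most half the variance of the function under the target, and one half is sharp. The estimator also removes the bias of the unadjusted Langevin algorithm at a fixed step size.

## 1 Introduction

A Metropolis–Hastings (MH) sampler evaluates the target density at every proposed point, yet the usual average ignores the points it rejects. Using them is not straightforward. They do not follow the target distribution, and natural recycling schemes can increase the variance (Delmas and Jourdain 2009).

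One remedy is to weight each proposal by the target density divided by the average of all the proposal densities used in the run. Kong et al. (2003) and Tan (2006, 2008) derived this estimator from a likelihood argument. Schuster and Klebanov (2021) proposed it as *Markov chain importance sampling*. All report large gains in experiments.

Two questions have remained open. The first is whether the estimator converges, and to what limit law. An accepted proposal changes the later states, and so changes both its own weight and the other weights. Schuster and Klebanov prove limit theorems only for a version that uses the unknown limiting density. Of the computable version they write that "our attempts to establish such a theory have failed until now." The second question is whether it improves on the ordinary average. Tan (2006) shows that it is no worse for rejection sampling and independence samplers, and treats general MH samplers by numerical examples.

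**Method.** We answer both questions with an idea from off-policy evaluation. Narita, Yasui, and Yata (2019) study logs whose choice probabilities are themselves random. They distinguish three weights: the realized probability, its mean (the propensity score), and an estimate of that mean. Building on Hirano, Imbens, and Ridder (2003), they argue that the estimate is best, because its error cancels part of the sampling noise.

A sampler produces such a log, with proposals as actions, and the three weights give three existing Monte Carlo estimators. We show that estimating the score cancels the conditional mean given the current state. What remains is a martingale. Results for independent observations do not apply here, so we prove the cancellation directly.

> **Theoretical Result 1.** The estimator is consistent for every ergodic MH chain and every integrable function. Under mixing and coverage conditions, and without reversibility, it satisfies a central limit theorem with no autocorrelation term.

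We also give a consistent estimator of the variance. The variance formula then answers the second question.

> **Theoretical Result 2.** A random walk proposal makes the estimator at least as efficient as the ordinary average, for all targets and functions, exactly when its increments have a nonnegative characteristic function. For any proposal, the loss is at most half the variance of the function under the target.

**Application.** We verify our conditions for geometrically ergodic MH samplers with bounded proposal densities, for the unadjusted Langevin algorithm, and for Gibbs samplers. In the last case the normalizing constant is estimated at nearly rate $1/T$ from $T$ rounds.

Several earlier studies are close to ours. Mixture weights go back to Veach and Guibas (1995). Our variance formula is the one suggested by the analogy with stratified sampling that Tan, and Schuster and Klebanov, draw. That analogy is exact when fresh points are sampled after the chain has run, as in Martino et al. (2017). Aeckerle-Willems, Klebanov, and Weissmann (2026) give error bounds for such two-stage schemes, in which the weighted points do not feed back into the chain.

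Gains from estimating a sampling density appear in Henmi, Yoshida, and Eguchi (2007) for parametric estimates. Delyon and Portier (2016) and Azaïs, Delyon, and Portier (2018) obtain them for kernel estimates with shrinking bandwidth. Iliopoulos and Malefaki (2013) prove a gain for estimated weights on accepted points, for finite spaces and independence samplers.

## 2 Setup

### 2.1 Data Generating Process

Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite measure $dy$. The target density is $\pi=\gamma/Z$, where $\gamma$ can be evaluated and $Z$ is unknown. We exclude the trivial case of a point mass. Let $q(x,y)$ be a transition density and $\alpha(x,y)$ an acceptance probability. Round $t=1,\dots,T$ runs as follows.

- Given the state $X_t$, a proposal $Y_t$ is drawn from $q(X_t,\cdot)$.
- With probability $\alpha(X_t,Y_t)$ we set $D_t=1$ and $X_{t+1}=Y_t$. Otherwise $D_t=0$ and $X_{t+1}=X_t$.

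Write $P$ for the transition kernel of $(X_t)$, and put $Qu(x)=\int q(x,y)u(y)\,dy$.

**Example 1 (MH).** Here $\alpha(x,y)=\min\{1,\pi(y)q(y,x)/(\pi(x)q(x,y))\}$. We write $a(x)=\int q(x,y)\alpha(x,y)\,dy$ for the acceptance rate at $x$.

**Example 2 (Unadjusted Langevin).** For $\pi\propto e^{-U}$ on $\mathbb R^d$, the proposal is $\mathcal N(x-\eta\nabla U(x),2\eta I)$ and $\alpha=1$. The invariant law generally differs from $\pi$.

**Example 3 (Gibbs).** Here $q$ is the density of a full sweep and $\alpha=1$, so $Q$ preserves $\pi$.

Let $\nu$ be the invariant law of $P$, and let $(X,Y,D)$ denote a round with $X\sim\nu$. The *propensity score* and its estimate are

$$
p_0(y)=\int q(x,y)\,\nu(dx),\qquad \hat p(y)=\frac1T\sum_{t=1}^Tq(X_t,y).
$$

### 2.2 Parameters of Interest

An *integrand* is an integrable function $g$ that vanishes almost everywhere outside $\mathcal S=\{0<p_0<\infty\}$. We estimate $\int g$, and we write $h=g/p_0$ on $\mathcal S$ and $h=0$ elsewhere. The main parameters are $Z=\int\gamma$ and $V=\int f\pi$ for $f\in L^1(\pi)$.

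## 3 Estimation with the Estimated Score

Define

$$
\hat I(g)=\frac1T\sum_{t=1}^T\frac{g(Y_t)}{\hat p(Y_t)},\qquad \hat Z=\hat I(\gamma),\qquad \hat V=\frac{\hat I(\gamma f)}{\hat I(\gamma)}.
$$

Our first condition is ergodicity. Below, $\|\cdot\|_{\rm TV}$ is total variation distance.

**Assumption 1.** The chain starts in an absorbing set $\mathcal X_0$, and $\|P^t(x,\cdot)-\nu\|_{\rm TV}\to0$ for every $x\in\mathcal X_0$. Also, $p_0>0$ almost everywhere on $\{\pi>0\}$.

Every $\pi$-irreducible aperiodic MH chain satisfies this with $\nu=\pi$ and $\mathcal X_0=\{\pi>0\}$. The first part is in Tierney (1994), and the second follows from $p_0\ge\pi a$. The densities $q(x,\cdot)$ need not be continuous, bounded, or positive.

**Theorem 1 (Consistency).** *For an MH chain satisfying Assumption 1, $\hat I(g)\to\int g$ in probability for every integrand $g$. Hence $\hat Z\to Z$, and $\hat V\to V$ for every $f\in L^1(\pi)$.*

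For a limit law we need a mixing rate. Let $\beta(t)=\int\|P^t(x,\cdot)-\nu\|_{\rm TV}\,\nu(dx)$.

**Assumption 2.** For some $r\ge2$, $\beta(t)=o(t^{1-r})$.

Let $M\ge1$ be a measurable function with $q(x,y)\le M(y)p_0(y)$ for $x\in\mathcal X_0$ and $y\in\mathcal S$. We call an integrand *covered* if

$$
\int\frac{g^2}{p_0}<\infty\quad\text{and}\quad\int|g|M^\theta<\infty,\qquad\text{where }\theta=\frac{r+2}{2r-2}.
$$

A geometrically ergodic chain satisfies Assumption 2 for every $r$, so any $\theta>1/2$ suffices for it.

**Theorem 2 (Asymptotic Normality).** *Under Assumptions 1 and 2, for any acceptance rule and any covered integrand $g$,*

$$
\sqrt T\Big(\hat I(g)-\int g\Big)\rightsquigarrow\mathcal N(0,\sigma^2(g)),\qquad
\sigma^2(g)=\mathbb E\big[\mathbb V[h(Y)\mid X]\big].
$$

*Suppose that $\pi(f-V)$ is covered, and that either the chain is MH or $\pi$ is covered. Then $\sqrt T(\hat V-V)\rightsquigarrow\mathcal N(0,\sigma^2_{\rm est})$, where $\sigma^2_{\rm est}=\sigma^2(\pi(f-V))$.*

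For intuition, expand $1/\hat p$ around $1/p_0$:

$$
\hat I(g)\approx\frac1T\sum_th(Y_t)-\int h\,(\hat p-p_0)
=\int g+\frac1T\sum_t\{h(Y_t)-Qh(X_t)\}.
$$

The last summands are martingale differences. The proof must control the dependence of $\hat p$ on $Y_t$, and the regions where $\hat p/p_0$ is near zero. Those regions can break the theorem even when the ideal weights $\pi/p_0$ are constant.

**Proposition 1 (The Exponent $1/2$).** *There are a uniformly ergodic MH chain and a bounded $f$ such that $p_0=\pi$ and $\int\pi M^\theta<\infty$ for all $\theta<1/2$, but $\sqrt T(\hat V-V)$ is not bounded in probability.*

Appendix B contains the proofs.

### 3.1 Comparison with the Ordinary Average

For the rest of this section, $g=\pi(f-V)$. Let $\sigma^2_{\rm MH}$ be the limit of $T\,\mathbb V[T^{-1}\sum_tf(X_t)]$ for the stationary chain.

**Theorem 3 (Ordinary Average).** *Consider an MH chain satisfying Assumption 1, and $f\in L^2(\pi)$ with $\sigma^2_{\rm MH}<\infty$. Then $h\in L^2(p_0)$ and the following hold.*

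1. *For every proposal,*
$$\sigma^2_{\rm est}\le\sigma^2_{\rm MH}+\tfrac12\mathbb V_\pi[f].$$
*No smaller constant is valid, even on four states.*

2. *Suppose $Q$ is self-adjoint and positive semidefinite on $L^2(\kappa(x)dx)$, for some finite $\kappa\ge0$ that is positive on $\{\pi>0\}$. Then*
$$\sigma^2_{\rm est}\le\int\frac{\pi(f-V)^2}{a}\le\sigma^2_{\rm MH}.$$

3. *Let $q(x,y)=k(y-x)$ on $\mathbb R^d$, where $k$ is symmetric, bounded, and bounded away from zero near the origin. Then $\sigma^2_{\rm est}\le\sigma^2_{\rm MH}$ holds for all such targets and functions if and only if the characteristic function of $k$ is nonnegative.*

Part 2 covers Gaussian and Student random walks and the preconditioned Crank–Nicolson proposal. It also contains the known case of independence samplers (Tan 2006; Deligiannidis and Lee 2018). Part 3 shows that the guarantee fails for uniform increments.

### 3.2 Comparison with Known Scores

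Replacing $\hat p(Y_t)$ in $\hat V$ by the realized density $q(X_t,Y_t)$ gives the estimator of Rudolf and Sprungk (2020). For MH chains with positive $q$, they show that its asymptotic variance is

$$
\sigma^2_{\rm real}=\iint\frac{g(y)^2}{q(x,y)}\,\pi(x)\,dx\,dy
$$

when this is finite. Replacing $\hat p$ by $p_0$ gives the ideal estimator of Schuster and Klebanov (2021). Call its asymptotic variance $\sigma^2_{\rm true}$.

**Theorem 4 (Known Scores).** *Consider an MH chain satisfying Assumption 1, with $h\in L^2(p_0)$. Then $\sigma^2_{\rm est}\le\sigma^2_{\rm real}$. If the chain is geometrically ergodic, then*

$$
\sigma^2_{\rm true}-\sigma^2_{\rm est}
=\|Qh\|_\pi^2+2\langle Qh,(I-P)^{-1}Qh\rangle_\pi+2\,\mathbb E[h(X)h(Y)].
$$

The first two terms are nonnegative. The estimated score is therefore at least as good as the true one whenever $\mathbb E[h(X)h(Y)]\ge0$. This offers an explanation for the advantage Schuster and Klebanov observe in experiments. Section 5 shows that the order can reverse when the last term is negative.

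## 4 Estimating Asymptotic Variance

Since $\sigma^2_{\rm est}$ involves a single round, it can be estimated without choosing a lag window or batch length. Put

$$
\hat h_t=\frac{\gamma(Y_t)(f(Y_t)-\hat V)}{\hat Z\,\hat p(Y_t)},\qquad
\omega_{st}=\frac{q(X_s,Y_t)}{T^2\,\hat p(Y_t)},\qquad
\widehat{AVar}=\sum_{s=1}^T\min_{c\in\mathbb R}\sum_{t=1}^T\omega_{st}(\hat h_t-c)^2.
$$

This is a within-stratum variance with one stratum for each state. Tan (2008) proposed approximate variance estimators from the stratified viewpoint.

**Theorem 5 (Variance Estimation).** *Under Assumptions 1 and 2, if $\pi$ and $\pi f$ are covered, then $\widehat{AVar}\to\sigma^2_{\rm est}$ in probability.*

## 5 Application to Standard Samplers

We now take $\mathcal X=\mathbb R^d$ with Lebesgue measure. In Corollaries 1 and 3 we maintain Assumption 1.

**Corollary 1 (MH).** *Suppose an MH chain is geometrically ergodic, $q$ is bounded, and $\pi$ has moments of all orders. Then Theorems 2 and 5 apply to every $f\in L^s(\pi)$ with $s>2$.*

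Gaussian random walk and Metropolis-adjusted Langevin proposals both have bounded densities.

**Corollary 2 (Unadjusted Langevin).** *Let $U$ be strongly convex with $\ell$-Lipschitz gradient, and fix a step size $0<\eta\le1/(10\ell)$. Then Theorems 2 and 5 apply to every $f$ of polynomial growth.*

Thus $\hat V$ is asymptotically normal around the exact value $V$, with no rejection step and no shrinking step size.

**Corollary 3 (Gibbs).** *Suppose $\alpha=1$, $Q$ preserves $\pi$ and is geometrically ergodic, $q$ is bounded, and $\pi$ has moments of all orders. Then $\hat Z-Z=o_P(T^{-1+\epsilon})$ for every $\epsilon>0$.*

Kong et al. (2003) drew attention to this unusually fast convergence under Gibbs sampling.

To see the size of the differences, let $\pi=\mathcal N(0,1)$, $f(x)=x$, and $q(x,\cdot)=\mathcal N(\phi x,1-\phi^2)$ with $|\phi|<1$. All proposals are accepted and $h(y)=y$. Therefore

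$$
\sigma^2_{\rm est}=1-\phi^2,\qquad \sigma^2_{\rm true}=\sigma^2_{\rm MH}=\frac{1+\phi}{1-\phi}.
$$

The Gaussian integral defining $\sigma^2_{\rm real}$ is finite only if $1-2\phi^2>|\phi|$, that is, $|\phi|<1/2$.

| $\phi$ | Realized density | True score or ordinary average | Estimated score |
|---|---|---|---|
| $-0.5$ | $\infty$ | $1/3$ | $0.75$ |
| $0$ | $1$ | $1$ | $1$ |
| $0.5$ | $\infty$ | $3$ | $0.75$ |
| $0.9$ | $\infty$ | $19$ | $0.19$ |

*Table 1: Exact asymptotic variances. The run length needed to approach them depends on $\phi$.*

## 6 Conclusion

Reweighting proposals by a density estimated from the same run is consistent for all ergodic MH samplers (Theorem 1). Under coverage it removes autocorrelation from the limit law (Theorem 2), and its worst-case loss against the ordinary average is known exactly (Theorem 3).

Our comparisons are per round. Computing $\hat p$ takes $T^2$ evaluations of $q$, so the gains matter most when the target is expensive to evaluate. We have not proved almost sure convergence or settled the boundary case $\theta=1/2$.

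# Appendices

## A Notation and Background

Put $S_k(y)=\sum_{t\le k}q(X_t,y)$. Let $A=\hat p/p_0$ on $\mathcal S$ and $A=1$ elsewhere. The total weight on poorly covered proposals is

$$
\Lambda_T(c)=\sum_{t=1}^T\frac{|g(Y_t)|}{S_T(Y_t)}\,1\{A(Y_t)<c\}.
$$

We take $g=0$ everywhere outside $\mathcal S$ and read $0/0$ as $0$.

For an MH chain, define

$$
m(x,y)=\min\{\pi(x)q(x,y),\pi(y)q(y,x)\},\qquad \mu=\pi a,\qquad J(x,y)=m(x,y)/\mu(x).
$$

The function $m$ is symmetric with marginal $\mu$. Hence $\Pr(Y\in dy,D=1)=\mu(y)dy$ and $\mu\le p_0$. The kernel $J$ of accepted moves is a self-adjoint contraction on $L^2(\mu)$.

We use the following published facts.

- **(F1)** Under Assumption 1 the stationary chain is ergodic. Averages of $\nu$-integrable functions converge almost surely to their means from every start in $\mathcal X_0$ (Meyn and Tweedie 2009, Chapter 17).
- **(F2)** Stationary ergodic square-integrable martingale differences satisfy the central limit theorem (Billingsley 1961).
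- **(F3)** Under geometric ergodicity, $\beta(t)$ decays geometrically (Nummelin and Tuominen 1982). For MH chains, $I-P$ is then invertible on the centered functions in $L^2(\pi)$ (Roberts and Rosenthal 1997), and $a$ is essentially bounded away from zero (Roberts and Tweedie 1996).
- **(F4)** For an ergodic MH chain, let $f\in L^2(\pi)$ be centered with $\sigma^2_{\rm MH}<\infty$. Then $v=f/a\in L^2(\mu)$ and
$$
\sigma^2_{\rm MH}=\|v\|_\mu^2-\|f\|_\pi^2+K,\qquad K=\int\frac{1+z}{1-z}\,e_v(dz)<\infty,
$$
where $e_v$ is the spectral measure of $v$ for $J$ (Doucet et al. 2015; Deligiannidis and Lee 2018, Theorem 1).

**Shifting.** For fixed $s$, the joint law of rounds $s+1,s+2,\dots$ is within total variation distance $\epsilon_s$ of the stationary law, and $\epsilon_s\to0$. We transfer limits from a stationary start to an arbitrary one by comparing with these rounds, letting $T\to\infty$ and then $s\to\infty$. In particular, averages of $u(Y_t)$ converge to $\int up_0$ from any start, for $u\in L^1(p_0)$.

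A prime marks an estimator computed from rounds $s+1,\dots,T$. Applying (F1) given the first $s$ rounds shows that $g(Y_t)/S_T(Y_t)=O(1/T)$ almost surely for $t\le s$. Adding rounds only increases denominators, so for $T\ge2s$,

$$
\Lambda_T(c/2)\le\Lambda'_T(c)+O_P(1/T). \tag{1}
$$

## B Proofs

**Lemma 1.** *Under Assumption 1, let $u\in L^1(p_0)$, and let $\psi$ be bounded, measurable and continuous at $1$, with $\psi(1)=0$. Then $T^{-1}\sum_t|u(Y_t)\psi(A(Y_t))|\to0$ in probability.*

*Proof.* By truncating $u$, it suffices to show that the fraction of rounds with $|A(Y_t)-1|>\epsilon$ tends to zero in probability.

Take a two-sided stationary chain. The averages of $q(X_j,Y_0)$ over $1\le j\le k$ converge to $p_0(Y_0)$, by (F1) applied given round $0$. For each fixed $y\in\mathcal S$, the averages of $q(X_j,y)$ over $-k<j\le0$ converge to $p_0(y)$ by the ergodic theorem. Since $Y_0$ has a density given $(X_j)_{j\le0}$, Fubini's theorem allows us to put $y=Y_0$. Therefore

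$$
\max_{1\le t\le T}\Big|\frac1T\sum_{j=1-t}^{T-t}q(X_j,Y_0)-p_0(Y_0)\Big|\to0\quad\text{a.s.}
$$

Stationarity gives $\max_t\Pr(|A(Y_t)-1|>\epsilon)\to0$.

For an arbitrary start, $A=(1-s/T)A'+S_s/(Tp_0)$ on $\mathcal S$. Given the first $s$ rounds, $S_s/p_0$ is a fixed finite function. The law of large numbers shows that the last term, evaluated at $Y_t$, exceeds $\epsilon$ in a vanishing fraction of rounds. Shifting completes the proof. ∎

*Proof of Theorem 1.* We may take $g\ge0$. By Lemma 1, for $0<c<1$ the part of $\hat I(g)$ with $A(Y_t)\ge c$ converges to $\int g$. By (1), it remains to show $\Lambda_T(1/10)\to0$ under stationarity.

For $y\in\mathcal S$, put

$$
b=Tp_0(y)/10,\qquad \chi_y(z)=1\{z<b\}/z,\qquad e_T(y)=\Pr(S_{\lceil T/4\rceil}(y)<2b).
$$

The function $\chi_y$ is nonincreasing, and $e_T(y)\to0$ by (F1). We have $\Lambda_T(1/10)=\sum_tg(Y_t)\chi_{Y_t}(S_T(Y_t))$. We split this sum into three parts.

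*(i) Rejected proposals with $t<T$.* Condition on $X_1,\dots,X_t$, on $Y_t=y$, and on $D_t=0$. Then $(X_{t+1},\dots,X_T)$ has the law that $(X_t,\dots,X_{T-1})$ has given $X_1,\dots,X_t$ alone. The expected contribution of these rounds is therefore at most

$$
\int g(y)\,\mathbb E\Big[\sum_{t<T}q(X_t,y)\chi_y(S_{T-1}(y))\Big]dy
\le\int g(y)\Pr(S_{T-1}(y)<b)\,dy\le\int g\,e_T\to0.
$$

*(ii) Accepted proposals followed by another acceptance before round $T$.* Condition on $Y_t=y$ and $D_t=1$. By reversibility, $(X_t,X_{t-1},\dots,X_1)$ is a $P$-chain with initial density $J(y,\cdot)$. The next acceptance occurs in round $t+H$, where $H$ is geometric with parameter $a(y)$. The states after that form another $P$-chain with initial density $J(y,\cdot)$. The two chains and $H$ are independent. The second chain supplies $l=T-t-H\ge1$ terms of $S_T(y)$.

Let $B_k$ be the sum of $q(\cdot,y)$ over the first $k$ states of such a chain, and let $B^*_k$ be the same sum for an independent copy. Put $\varphi_k(z)=\mathbb E[e^{-zB_k}1\{B_k<b\}]$. Given $H$, the conditional mean of $\chi_y(S_T(y))$ is at most

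$$
\mathbb E\Big[\frac{1\{B_t<b,\ B^*_l<b\}}{B_t+B^*_l}\Big]
=\int_0^\infty\varphi_t\varphi_l\,dz
\le\Big(\int_0^\infty\varphi_t^2\,dz\int_0^\infty\varphi_l^2\,dz\Big)^{1/2}. \tag{2}
$$

By Jensen's inequality, $\int\varphi_k^2$ can only increase if the two copies share their initial state. Moreover, $\mu(y)J(y,x)\le\pi(x)q(x,y)$. Two independent chains from a common state with law $\pi$ form a two-sided stationary chain, by reversibility. Writing $q_j=q(X_j,y)$ and $\Sigma_i=\sum_{|j-i|<k}q_j$ for that chain, we obtain

$$
\mu(y)\int_0^\infty\varphi_k^2\,dz
\le\mathbb E\Big[\frac{q_0\,1\{\Sigma_0<2b\}}{\Sigma_0}\Big]
=\frac1k\sum_{i=1}^k\mathbb E\Big[\frac{q_i\,1\{\Sigma_i<2b\}}{\Sigma_i}\Big]
\le\frac{\Pr(S_k(y)<2b)}{k}. \tag{3}
$$

The last step uses $\Sigma_i\ge S_k(y)$ for $1\le i\le k$.

For every integer $N\ge2$, $\sum_{t=1}^{N-1}\{t(N-t)\}^{-1/2}\le4$. If $H\le T/2$, then $\max(t,l)\ge T/4$. Combine (2) and (3), sum over $t$ for each value of $H$, and integrate against $g$. The expected contribution is at most

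$$
4\int_{\{\mu>0\}}g(y)\Big\{\sqrt{e_T(y)}+(1-a(y))^{\lfloor T/2\rfloor}\Big\}dy,
$$

which tends to zero by dominated convergence.

*(iii) Round $T$ and the last acceptance before it.* Round $T$ has expected contribution at most $\int g(y)\mathbb E[q(X_T,y)/S_T(y)]dy$. The ratio is bounded by one and tends to zero in probability, so this vanishes. The last acceptance contributes at most $g(X_T)/S_T(X_T)$. By reversibility this has the law of $g(X_1)/S_T(X_1)$, which tends to zero by (F1). ∎

The next lemma is a coupling argument in the style of Berbee (1979). It keeps the law of every block exact, and so preserves the martingale property within blocks.

**Lemma 2.** *For the stationary chain, split $\{1,\dots,T\}$ into consecutive intervals $I_1,\dots,I_n$ with lengths in $[L,2L]$. Call $(X_t,Y_t,D_t)_{t\in I_i}$ block $i$. There is a law within total variation distance $2n\beta(L)$ of the true one under which each block has its true marginal law, and block $i$ is independent of the collection of blocks $j$ with $|j-i|\ge2$.*

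*Proof.* Let $U_{i-1}$ be the first state of block $i$, and let $U_n=X_{T+1}$. Given these states the blocks are independent, and the law of block $i$ depends only on $(U_{i-1},U_i)$. Replacing one transition at a time shows that $(U_0,\dots,U_n)$ is within $n\beta(L)$ of an independent sample from $\nu$.

Start from such an independent sample. For each $i$, use a maximal coupling with fresh randomness to turn $(U_{i-1},U_i)$ into a pair with law $\nu(dx)P^{|I_i|}(x,dx')$. This changes the pair with probability at most $\beta(L)$. Draw block $i$ from its conditional law given the new pair. It then has the true marginal law, and it depends only on $U_{i-1}$, $U_i$ and its own randomness. ∎

*Proof of Theorem 2.* Begin with a stationary chain. Let $L=L_T\le T$ satisfy $T\beta(L)/L\to0$, and put $\delta(y)=\min\{1,LM(y)/T\}$. We show that

$$
\hat I(g)-\int g-\frac1T\sum_t\{h(Y_t)-Qh(X_t)\}
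=O_P\Big(\int|g|(\delta+L\delta^2)+\Big(\frac1T\int h^2\delta\,p_0\Big)^{1/2}\Big). \tag{4}
$$

Since $n\le T/L$, it suffices to prove (4) under the law of Lemma 2. Below, $C$ is a numerical constant and $\|\cdot\|$ is the norm of $L^2(p_0)$.

On $\mathcal S$ define the functions

$$
z_t=\frac{q(X_t,\cdot)}{Tp_0},\qquad A_i=\sum_{t\in I_i}z_t,\qquad N_i=\sum_{|j-i|\le1}A_j,\qquad A^{(i)}=A-N_i.
$$

Then $A=\sum_iA_i$, $\mathbb EA=1$ and $\sum_iN_i\le3A$. Where $\delta<1$, we also have

$$
A_i\le2\delta,\qquad N_i\le6\delta,\qquad \sum_i\mathbb EA_i^2\le2\delta,\qquad \mathbb V[A]\le6\delta. \tag{5}
$$

Let $\xi_i(u)=\sum_{t\in I_i}\{u(Y_t)-Qu(X_t)\}$. Suppose $u$ is determined by the blocks at distance at least two from $i$. Given those blocks, $\xi_i(u)$ is a sum of martingale differences, so

$$
\mathbb E[\xi_i(u)\mid\text{those blocks}]=0,\qquad \mathbb E\,\xi_i(u)^2\le2L\,\mathbb E\|u\|^2. \tag{6}
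$$

Let $F(z)=1/\max(z,1/2)$. This function is $4$-Lipschitz and takes values in $(0,2]$. The identity $T^{-1}\sum_tQu(X_t)=\int uAp_0$ gives

$$
\frac1T\sum_th(Y_t)F(A(Y_t))=\int gAF(A)+\frac1T\sum_i\xi_i(hF(A)).
$$

Put $u_i=h\{F(A^{(i)})-1\}$. The left side of (4) is then bounded in absolute value by

$$
\int|g|1\{A<\tfrac12\}+\Lambda_T(\tfrac12)
+\frac1T\Big|\sum_i\xi_i\big(h\{F(A)-F(A^{(i)})\}\big)\Big|
+\frac1T\Big|\sum_i\xi_i(u_i)\Big|.
$$

We bound these four terms in order.

*(i) Uncovered mass.* Let $G_y$ be the event $\{\min_iA^{(i)}(y)<1/2\}$, which contains $\{A(y)<1/2\}$. If $\delta(y)\le1/24$, then $G_y$ implies $A(y)<3/4$. The sum of the $A_i(y)$ over odd blocks or over even blocks then falls at least $1/8$ below its mean.

Each of these sums has independent nonnegative terms. For such terms $W_i$, the bound $e^{-z}\le1-z+z^2/2$ on $z\ge0$ and Markov's inequality give

$$
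\Pr\Big(\sum_i(W_i-\mathbb EW_i)\le-x\Big)\le\exp\Big(-\frac{x^2}{2\sum_i\mathbb EW_i^2}\Big).
$$

By (5), $\Pr(G_y)\le2e^{-1/(256\delta(y))}\le C\delta(y)^2$. After enlarging $C$, the last bound also holds when $\delta(y)>1/24$. The first term thus has mean at most $C\int|g|\delta^2$.

*(ii) Large weights.* For $t\in I_i$ we have $A\ge A^{(i)}+z_t$. Given $X_t$ and $A^{(i)}$, the proposal $Y_t$ has density $q(X_t,\cdot)$. Hence

$$
\mathbb E\Lambda_T(\tfrac12)\le\int|g(y)|\,\mathbb E\Big[1_{G_y}\sum_i\sum_{t\in I_i}\frac{z_t(y)}{A^{(i)}(y)+z_t(y)}\Big]dy.
$$

At most five indices have $N_i(y)>A(y)/2$, and each contributes at most $2L$ to the double sum. The others have $A^{(i)}(y)\ge A(y)/2$ and together contribute at most $2$. The mean is therefore at most $CL\int|g|\delta^2$.

*(iii) Nearby blocks.* We have $|F(A)-F(A^{(i)})|\le24\delta$ on $\mathcal S$. Each round has its stationary law, so the third term has mean at most $48\int|g|\delta$.

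*(iv) Distant blocks.* By (5) and $|F-1|\le1$, we have $\mathbb E\|u_i\|^2\le C\int h^2\delta p_0$. By (6), the pairs with $|i-j|\le1$ contribute at most $CT\int h^2\delta p_0$ to $\mathbb E(\sum_i\xi_i(u_i))^2$.

For $|i-j|\ge2$, let $A^{(ij)}$ be the sum of the $A_k$ with $k$ at distance at least two from both $i$ and $j$. Put $u_{ij}=h\{F(A^{(ij)})-1\}$. Then

$$
\xi_i(u_i)\xi_j(u_j)=\xi_i(u_i)\xi_j(u_{ij})+\xi_i(u_{ij})\xi_j(u_j-u_{ij})+\xi_i(u_i-u_{ij})\xi_j(u_j-u_{ij}).
$$

The first product has mean zero by (6), conditioning on the blocks far from $i$. The second has mean zero by conditioning on the blocks far from $j$. The third has mean at most $L(\mathbb E\|u_i-u_{ij}\|^2+\mathbb E\|u_j-u_{ij}\|^2)$.

Since $0\le A^{(i)}-A^{(ij)}\le N_j$, we have $(u_i-u_{ij})^2\le h^2(24\delta)(4N_j)$. Now $\sum_j\mathbb EN_j\le3$ and $nL\le T$, so these pairs also contribute at most $CT\int h^2\delta p_0$. This proves (4).

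*Choice of $L$.* By Assumption 2, $L=\lceil\epsilon T^{1/r}\rceil$ satisfies $T\beta(L)/L\to0$ for each fixed $\epsilon>0$. A diagonal choice gives such an $L$ with $L=o(T^{1/r})$. Let $\theta'=r/(2r-2)$. Then $\theta'\le\min(1,\theta)$ and $\theta\le2$, so

$$
\sqrt T\,\delta\le\sqrt T(L/T)^{\theta'}M^\theta=o(1)M^\theta,\qquad
\sqrt T\,L\delta^2\le\sqrt T\,L(L/T)^\theta M^\theta=o(1)M^\theta.
$$

Also $\int h^2\delta p_0\to0$ by dominated convergence. Thus (4) is $o_P(T^{-1/2})$, and (F2) gives the stated limit.

*Arbitrary start.* Since $S_s\le sMp_0$ on $\mathcal S$,

$$
|\hat I(g)-\hat I'(g)|\le O_P(1/T)+\Lambda'_T(\tfrac12)+\frac2{T-s}\sum_{t>s}|h(Y_t)|\min\Big\{1,\frac{2sM(Y_t)}{T-s}\Big\}. \tag{7}
$$

For fixed $s$, the last term has stationary mean $O(\int|g|\delta)$. Shifting transfers the limit law. With (1) it also shows that, from any start,

$$
\Lambda_T(1/4)=o_P(T^{-1/2}). \tag{8}
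$$

Finally, $\hat V-V=\hat I(\pi(f-V))/\hat I(\pi)$. The denominator tends to one by Theorem 1 or by the result just proved. ∎

*Proof of Proposition 1.* Take counting measure on the states $0$, $(j,1)$ and $(j,2)$ for $j\ge1$. Let $w_j\propto j^{-2}\log(j+1)$ sum to one, and put $\pi(0)=1/3$ and $\pi(j,1)=\pi(j,2)=w_j/3$. The proposals are as follows.

- From $0$, propose $0$ with probability $1/2$ and $(j,1)$ with probability $w_j/2$.
- From $(j,1)$, propose $0$ or $(j,2)$ with equal probability.
- From $(j,2)$, propose $(j,1)$ or $(j,2)$ with equal probability.

This kernel is $\pi$-reversible, so all proposals are accepted and $p_0=\pi$. It is uniformly ergodic because $P^2(x,0)\ge1/4$ for every $x$. We may take $M=1/(2\pi)$, and then $\int\pi M^\theta<\infty$ for $\theta<1/2$. Start the chain from $\pi$.

We choose integers $n_k$ inductively, with $n_k\ge2n_{k-1}$ and $\log n_k\ge k^2$. Let $g_k$ equal $\pi$ on $\{(j,2):n_k<j\le2n_k\}$ and zero elsewhere. Put $g=\sum_kg_k$, split as $g_{<k}+g_{\ge k}$, and let $T_k=\lceil n_k^2/(k\log n_k)\rceil$.

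The integrand $g_{<k}$ has finite support and $\sigma^2(g_{<k})\le1$. By Theorem 2 we can take $n_k$ so large that, at $T=T_k$,

$$
\Pr\Big(\sqrt T\,\Big|\hat I(g_{<k})-\int g_{<k}\Big|>k^{1/4}\Big)\le2k^{-1/2}.
$$

Whenever $Y_t=(j,2)$ we have $S_T(Y_t)\ge1/2$. Hence, at $T=T_k$,

$$
\mathbb E\hat I(g_{\ge k})\le2T_k\sup_{j>n_k}w_j\int g_{\ge k}\le\frac Ck\int g_{\ge k},
\qquad \sqrt{T_k}\int g_{\ge k}\ge c\sqrt k,
$$

with $c>0$. It follows that $\sqrt{T_k}(\hat I(g)-\int g)\to-\infty$ in probability.

Let $f=g/\pi-3(\int g)1_{\{0\}}$, which is bounded and has $V=0$. The integrand $\pi1_{\{0\}}$ is covered, and $\hat I(\pi)\to1$ by Theorem 1. Therefore $\sqrt{T_k}\,\hat V\to-\infty$ in probability. ∎

*Proof of Theorem 3.* Take $V=0$, and let $v$ and $K$ be as in (F4). Put $W=Dv(Y)$. Then

$$
\mathbb EW^2=\|v\|_\mu^2,\qquad \mathbb E[W\mid Y]=(v\mu/p_0)(Y)=h(Y).
$$

In particular $h\in L^2(p_0)$. With $\Delta=\mathbb E(W-h(Y))^2$ and $B=\|Qh\|_\pi^2$, we get

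$$
\sigma^2_{\rm est}=\|v\|_\mu^2-\Delta-B,\qquad
\sigma^2_{\rm MH}-\sigma^2_{\rm est}=K+\Delta+B-\|f\|_\pi^2. \tag{9}
$$

*Part 1.* We have $\|f\|_\pi^2=\langle f,v\rangle_\mu$ and $\mathbb E[f(X)W]=\langle f,Jv\rangle_\mu$. Therefore

$$
\|f\|_\pi^2=\langle f,(I+J)v\rangle_\mu-\mathbb E[f(X)(W-h(Y))]-\langle f,Qh\rangle_\pi.
$$

We apply Cauchy–Schwarz and $xy\le x^2+y^2/4$ to each term. For the first, factor $1+z=\sqrt{(1+z)/(1-z)}\sqrt{1-z^2}$ in the spectral representation. This is allowed because $e_v$ has no mass at $1$, and it gives

$$
|\langle f,(I+J)v\rangle_\mu|\le K+\tfrac14\big(\|f\|_\mu^2-\|Jf\|_\mu^2\big).
$$

In the second term, $W-h(Y)$ is a function of $(Y,D)$, so we may replace $f(X)$ by its conditional mean given $(Y,D)$. On $\{D=1\}$ that mean is $Jf(Y)$. On $\{D=0\}$ we use Jensen's inequality and $\mathbb E[(1-D)f(X)^2]=\|f\|_\pi^2-\|f\|_\mu^2$. Thus

$$
|\mathbb E[f(X)(W-h(Y))]|\le\Delta+\tfrac14\big(\|Jf\|_\mu^2+\|f\|_\pi^2-\|f\|_\mu^2\big).
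$$

The third term is at most $B+\frac14\|f\|_\pi^2$ in absolute value. Adding the three bounds gives $K+\Delta+B\ge\frac12\|f\|_\pi^2$. The inequality now follows from (9).

For sharpness, take states $0,1,2,3$ with $\gamma=(0,\epsilon,R,R)$, where $0<\epsilon<1<R$. Let

$$
q(1,2)=1,\qquad q(2,1)=\epsilon/R,\qquad q(2,3)=q(3,2)=(1-\epsilon)/R.
$$

Send all remaining proposal mass to state $0$, where it is rejected. All other proposals are accepted, so $\Delta=0$. On states $1,2,3$ we have $Z\mu=(\epsilon,1,1-\epsilon)$. Set $f=av$ with

$$
v=(1,-1,1)+\big(1,\,0,\,-\epsilon/(1-\epsilon)\big).
$$

The two summands are eigenvectors of $J$ with eigenvalues $-1$ and $0$, so $f$ is centered. Since $Qh=aJv$,

$$
ZK=\frac{\epsilon}{1-\epsilon},\qquad ZB=\epsilon+O(1/R),\qquad Z\|f\|_\pi^2=4\epsilon+O(1/R).
$$

Let $R\to\infty$ and then $\epsilon\to0$. By (9), $(\sigma^2_{\rm est}-\sigma^2_{\rm MH})/\|f\|_\pi^2\to1/2$.

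*Part 2.* We use the positivity argument of Baxendale (2005), which Doucet et al. (2015) also apply to $J$. With $w=\pi/\kappa$,

$$
m(x,y)=\kappa(x)q(x,y)\int_0^\infty1\{w(x)>z\}1\{w(y)>z\}\,dz.
$$

For bounded $u$, the function $u_z=u1\{w>z\}$ lies in $L^2(\kappa)$. Hence $\langle u,Ju\rangle_\mu=\int_0^\infty\langle u_z,Qu_z\rangle_\kappa\,dz\ge0$. So $J$ is positive semidefinite, and $K\ge\|v\|_\mu^2\ge\|f\|_\pi^2$. Now (9) and (F4) give $\sigma^2_{\rm est}\le\|v\|_\mu^2\le\sigma^2_{\rm MH}$.

*Part 3.* If the characteristic function is nonnegative, Part 2 applies with $\kappa=1$. Otherwise it takes a value $\lambda\in(-1,0)$ at some frequency $\zeta$, and $u(x)=\sin(\zeta\cdot x)$ satisfies $Qu=\lambda u$.

Let $\pi$ be uniform on $[-R,R]^d$ and put $f=(I-P)u$. The chain is uniformly ergodic. On the cube $p_0=\pi a$, so $h=f/a$ and $|h|\le2$. Since $a$ is bounded away from zero there, Theorem 2 applies.

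As $R\to\infty$, the rejection probability $\Pr(D=0)$ tends to zero. Hence $\|Pu-\lambda u\|_\pi\to0$ and $\mathbb E\{h(Y)-(1-\lambda)u(Y)\}^2\to0$. Both $\mathbb Eu(X)^2$ and $\mathbb Eu(Y)^2$ tend to $1/2$. Therefore

$$
\sigma^2_{\rm MH}=\|u\|_\pi^2-\|Pu\|_\pi^2\to\frac{1-\lambda^2}2,\qquad
\sigma^2_{\rm est}\to(1-\lambda)^2\,\frac{1-\lambda^2}2.
$$

The second limit is strictly larger. ∎

*Proof of Theorem 4.* We have $\sigma^2_{\rm est}=\int g^2/p_0-\|Qh\|_\pi^2$. Jensen's inequality gives $1/p_0(y)\le\mathbb E[1/q(X,y)]$, which proves the first claim.

The function $Qh$ is centered under $\pi$. By (F3), $G=(I-P)^{-1}Qh$ lies in $L^2(\pi)$. The variables $h(Y_t)+G(X_{t+1})-G(X_t)$ are martingale differences, and the terms in $G$ telescope. By (F2), $\sigma^2_{\rm true}$ is their stationary second moment. Now

$$
\mathbb E\{G(X_2)-G(X_1)\}^2=2\langle G,Qh\rangle_\pi,
$$

and the symmetry of $m$ gives

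$$
\mathbb E[h(Y_1)\{G(X_2)-G(X_1)\}]=\iint m(x,y)h(y)\{G(y)-G(x)\}\,dx\,dy=\int\pi\,h\,Qh.
$$

The last integral converges absolutely, and it is what we mean by $\mathbb E[h(X)h(Y)]$. Expanding the second moment proves the identity. ∎

*Proof of Theorem 5.* For any covered $g$, we claim that $T^{-1}\sum_t\{g(Y_t)/\hat p(Y_t)-h(Y_t)\}^2\to0$ in probability. Lemma 1 handles the rounds with $A(Y_t)\ge1/4$. The others contribute at most $T\Lambda_T(1/4)^2$, which vanishes by (8).

Apply this to $\pi$ and $\pi f$, and use $\hat Z\to Z$ and $\hat V\to V$. With $h=\pi(f-V)/p_0$, we obtain $T^{-1}\sum_t\{\hat h_t-h(Y_t)\}^2\to0$.

Since $\sum_s\omega_{st}=1/T$, the square root of $\widehat{AVar}$ is a seminorm in $(\hat h_t)$ bounded by $(T^{-1}\sum_t\hat h_t^2)^{1/2}$. We may therefore replace $\hat h_t$ by $h(Y_t)$. By truncation in $L^2(p_0)$, we may also take $h$ bounded.

Put $r_s(u)=T\sum_t\omega_{st}u(Y_t)$. The statistic becomes

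$$
\frac1T\sum_th(Y_t)^2-\frac1T\sum_s\frac{r_s(h)^2}{r_s(1)}.
$$

The map $(x,z)\mapsto x^2/z$ is Lipschitz on $\{|x|\le\|h\|_\infty z\}$. It thus suffices to show that $T^{-1}\sum_s|r_s(u)-Qu(X_s)|\to0$ for bounded $u\ge0$.

The averages $T^{-1}\sum_sr_s(u)=T^{-1}\sum_tu(Y_t)$ and $T^{-1}\sum_sQu(X_s)$ have the same limit. So we need only control the positive parts of $Qu(X_s)-r_s(u)$. Let $\psi_R(x,y)=u(y)\min\{q(x,y)/p_0(y),R\}$ on $\mathcal S$, and zero elsewhere. By Lemma 1, uniformly in $s$,

$$
r_s(u)\ge\frac1T\sum_t\psi_R(X_s,Y_t)\min\{1,1/A(Y_t)\}=\frac1T\sum_t\psi_R(X_s,Y_t)-o_P(1).
$$

When $s,t,t'$ are large and far apart, the law of $(X_s,Y_t,Y_{t'})$ is close to $\nu\otimes p_0\otimes p_0$ in total variation. Expanding the square therefore gives

$$
\frac1T\sum_s\mathbb E\Big\{\frac1T\sum_t\psi_R(X_s,Y_t)-\int\psi_R(X_s,y)p_0(y)\,dy\Big\}^2\to0.
$$

As $R\to\infty$, $\int\psi_R(x,y)p_0(y)dy$ increases to $Qu(x)$ for $\nu$-almost every $x$. Together with (F1), this completes the proof. ∎

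*Proof of Corollary 1.* Hölder's inequality with weight $(1+|x|)^k$, for large $k$, gives

$$
\int\pi^\epsilon<\infty\qquad\text{for every }\epsilon\in(0,1]. \tag{10}
$$

By (F3), $p_0\ge\pi a\ge c\pi$ almost everywhere. Thus $\int\pi^2f^2/p_0<\infty$, and we may take $M\le C/\pi$. Fix $1/2<\theta<1-1/s$ and put $s'=s/(s-1)$. Then

$$
\int\pi|f|M^\theta\le C\|f\|_{L^s(\pi)}\Big(\int\pi^{1-\theta s'}\Big)^{1/s'}<\infty.
$$

The same bounds hold with $f=1$. ∎

*Proof of Corollary 2.* The map $x\mapsto x-\eta\nabla U(x)$ is a strict contraction, and $q$ is continuous and positive. A quadratic drift function therefore gives geometric ergodicity (Meyn and Tweedie 2009, Theorem 15.0.1). The invariant density is $p_0$, which is continuous and positive. We show that $p_0\ge cu$, where $u=e^{-3U/2}$.

Put $G=\nabla U(y)$ and $x=y-2\eta G+z$ with $|z|\le1$. The Lipschitz condition gives

$$
U(x)-U(y)\le-2\eta(1-\ell\eta)|G|^2+O(1+|G|),\qquad
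|y-x+\eta\nabla U(x)|\le\eta(3+2\ell\eta)|G|+O(1).
$$

Consequently

$$
\log\frac{u(x)q(x,y)}{u(y)}\ge\eta\Big\{3(1-\ell\eta)-\frac{(3+2\ell\eta)^2}4\Big\}|G|^2-O(1+|G|).
$$

The expression in braces is at least $0.14$, and $|G|\to\infty$ as $|y|\to\infty$. Integrating over $z$ shows that $\int u(x)q(x,y)dx\ge u(y)$ outside some closed ball $\mathcal K$.

Choose $c>0$ with $p_0\ge cu$ on $\mathcal K$, and put $w=(cu-p_0)^+$. Invariance of $p_0$ gives $w(y)\le1\{y\notin\mathcal K\}\int w(x)q(x,y)dx$. Integrating over $y$ yields $\int w\,Q1_{\mathcal K}\le0$. Since $Q1_{\mathcal K}>0$, we conclude that $w=0$.

Take $\theta=3/5$ and $M=\sup q/p_0$. The two coverage integrals for $\pi f$ are bounded by multiples of $\int f^2e^{-U/2}$ and $\int|f|e^{-U/10}$. Both are finite, and the same holds with $f=1$. ∎

*Proof of Corollary 3.* Here $p_0=\pi$. For $g=\pi$ we have $h=1$ on $\mathcal S$, so the martingale in (4) vanishes almost surely. By (F3) we may take $L=\lceil C\log T\rceil$. For every $0<\theta<1$, (10) gives

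$$
\int\pi\delta\le(L/T)^\theta\int\pi M^\theta=O((L/T)^\theta).
$$

Since $\delta^2\le\delta$, (4) yields $\hat I(\pi)-1=O_P(T^{-\theta}\log^2T)$. Take $\theta>1-\epsilon$, and use (7) and shifting for an arbitrary start. ∎
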